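\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Almost sure exact controllability of linear one-dimensional hyperbolic systems}
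\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ transport equations with constant coefficients, coupled at the boundary and driven by $m$ boundary controls. We ask whether any two prescribed $L^q$ states can be joined exactly by an $L^q$ control for almost every value of the speeds and damping coefficients. For $q=2$ we give a necessary and sufficient algebraic condition, valid for all boundary and control matrices. For generic matrices and $n\ge3$, one control is not enough and two always are, although exact controllability in the usual sense fails on a set of coefficients of positive measure whenever $n>2m$. The answer depends on $q$. For flows on a cycle with $m\ge2$ controls, $n\ge4m-3$ edges and almost any control matrix, and for $1\le q\le2$, it is positive if and only if $q>2(n-1)/(n+2m-3)$.

\vspace{1em}
\noindent Keywords: hyperbolic systems, boundary controls, exact controllability, small divisors, amoebas, flows in networks.
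\end{abstract}

\section{Introduction}

Transport equations coupled through their boundary values describe open channels, transmission lines and flows in networks \cite{BC}, and much is known about their controllability (see \cite{CN} and the survey \cite{HO}). We study the system
\begin{equation}\label{eq:hyp}
\begin{cases}
\tau_j\partial_tR_j+\partial_xR_j+\zeta_jR_j=0,& t>0,\ x\in(0,1),\ 1\le j\le n,\\
R(t,0)=MR(t,1)+Bu(t),& t>0,
\end{cases}
\end{equation}
where $n\ge2$, $m\ge1$, and $M$ and $B$ are real matrices of sizes $n\times n$ and $n\times m$. The travel times and the damping coefficients form a parameter
\[
\omega=(\tau,\zeta)\in\Omega:=(0,+\infty)^n\times\R^n .
\]
Components with negative speed are brought to this form by the change $x\mapsto1-x$.

Chitour, Fueyo, Mazanti and Sigalotti \cite{CFMS} obtained Hautus tests for \eqref{eq:hyp} in time $T_*=\tau_1+\dots+\tau_n$ (see also \cite{CFMS0,Fueyo}). Suppose that $\rank[M,B]=n$. Then approximate controllability in $L^q$, $q<\infty$, holds if and only if $[\diag(z)-M,B]$ has rank $n$ along the curve $z_j=e^{p\tau_j+\zeta_j}$, $p\in\C$. Exact controllability in $L^1$ holds if and only if the rank is $n$ on the closure of the curve, and they conjectured the same criterion for $1<q<\infty$. For rationally independent travel times this closure has real dimension $n+1$. With few controls, there is therefore a wide gap between the two tests.

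The usual approach in such a gap is to fix a parameter with good arithmetic properties and to require extra regularity of the data. This is done for strings and networks in \cite{AT,DZ}, and for point sources in \cite{AS}. We ask what happens if the data are fixed first, and are arbitrary.

\begin{quote}
Given $\phi,\psi\in L^q$, is there, for almost every $\omega$, a control in $L^q$ that steers $\phi$ exactly to $\psi$?
\end{quote}

The control may depend on $\omega$, and the exceptional null set may depend on $\phi$ and $\psi$. We call this property \emph{almost sure exact controllability}. It says that small divisors only obstruct data that have been tuned to the coefficients.

Flows on a cycle suggest what to expect. There the eigenvalues form an arithmetic progression, and the squared $L^2$ cost behaves like $\sum_k|c_k|^2/|b_k|^2$. Here $(c_k)\in\ell^2$ describes the data, and $b_k\in\C^m$ is a trigonometric polynomial in $k$ that describes the action of the controls on the $k$th mode. Exact controllability requires $\inf_k|b_k|>0$. For a given sequence $(c_k)$, it is enough that the $|b_k|^{-2}$ have bounded averages with respect to $\omega$. Since $|b|^{-2}$ is locally integrable on $\C^m$ exactly when $m\ge2$, two controls should suffice, however large $n$ is.

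We confirm this for arbitrary $M$ and $B$, with $m$ replaced by an algebraic index $\mu=\mu(M,B)$. This index equals $m$ for generic matrices if $n>2m$. Almost sure exact controllability holds in $L^2$ if and only if $\rank[M,B]=n$ and $\mu\ge2$, and otherwise it holds in no $L^q$ (Theorem~\ref{th:L2}). Under these two conditions it holds whenever
\begin{equation}\label{eq:range}
\Bigl|\frac1q-\frac12\Bigr|<\frac{\mu-1}{n-1},
\end{equation}
and, if $\mu$ is finite, it fails for $q$ close to $1$ (Theorem~\ref{th:Lq}). Thus the exponent $q$, which does not appear in the Hautus tests, matters here. Within $1\le q\le2$, condition \eqref{eq:range} is also necessary in two cases with $m\ge2$: for generic matrices with $n=2m+1$ (Corollary~\ref{cor:generic}), and for cycles with $n\ge4m-3$ edges and almost any control matrix (Theorem~\ref{th:cycle}). We do not determine the exact range in general. In particular, we do not know whether \eqref{eq:range} can be improved for $q>2$. Our proofs let both $\tau$ and $\zeta$ vary.

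The closest results that we know belong to harmonic analysis. Meisters and Schmidt \cite{MS} showed that a given mean-zero function in $L^2$ of the circle is a sum of three differences $f_j-f_j(\cdot+a_j)$, $f_j\in L^2$, for almost every $(a_1,a_2,a_3)$. Bourgain \cite{Bou} extended this to $1<q<\infty$, with a number of terms depending on $q$, by interpolating bounds for random convolution operators. We borrow from these papers the order of the quantifiers and the use of interpolation. Our problem is a matrix equation with a support constraint, and the eigenvalues move and collide as $\omega$ varies. We treat it by the $\dbar$ method for corona problems \cite{Hor67,And,TW}, combined with an integral form of the Hautus test that needs no transversality assumption. Moreover, the symbols of the differences have a single common zero, whereas our resonances fill manifolds. The critical exponent for cycles comes from their curvature.

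Notation is collected in Section~\ref{sec:notation}. Section~\ref{sec:problem} formulates the problem and defines $\mu$. The general criteria are stated and proved in Section~\ref{sec:criteria}. Section~\ref{sec:networks} treats cycles, using a general position lemma proved in the Appendix.

\section{Notation}\label{sec:notation}

We write $|\cdot|$ for Euclidean and operator norms, $e_1,\dots,e_n$ for the canonical basis, $\C^*=\C\setminus\{0\}$ and $\T=\R/2\pi\Z$. The transpose and the conjugate transpose of a matrix $X$ are $X^T$ and $X^*$. Exponentials and products of vectors are taken componentwise, $z^\ell=\prod_jz_j^{\ell_j}$, and $\Log z=(\log|z_j|)_j$. Functions on an interval are extended by zero, and $\widehat f(p)=\int e^{-pt}f(t)\,dt$. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. We use the dimension theory of semialgebraic sets as presented in \cite{BCR}.

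Set
\[
H(z)=\diag(z)-M,\qquad A(z)=[H(z),-B],\qquad z(p)=e^{p\tau+\zeta},
\]
\[
\sigma(z)=\min_{g\in\C^n,\,|g|=1}|g^TA(z)|,\qquad \Delta(z)=\det\bigl(A(z)A(z)^*\bigr).
\]
The operators $(S_jf)(t)=e^{\zeta_j}f(t+\tau_j)$ commute, so $S=(S_1,\dots,S_n)$ can be substituted for $z$ in any polynomial matrix. On Laplace transforms, $S_j$ is the multiplication by $z_j(p)$.

\section{The almost sure controllability problem}\label{sec:problem}

\subsection{Transformation into an equation on the line}

Solutions of \eqref{eq:hyp} are defined by characteristics, as in \cite[Section~3.1]{CFMS}. Thus $R_j(t,x)=e^{-\zeta_jx}y_j(t-\tau_jx)$, and the boundary condition is a difference equation for $y$. A state $\phi\in L^q((0,1),\R^n)$ corresponds to the history
\[
(J\phi)_j(t)=e^{-\zeta_jt/\tau_j}\phi_j(-t/\tau_j),\qquad t\in(-\tau_j,0).
\]

\begin{proposition}\label{prop:line}
Let $q\in[1,+\infty]$. A control $u\in L^q((0,T),\R^m)$ steers $\phi$ to $\psi$ in time $T$ if and only if there is $v\in L^q((0,T),\R^n)$ such that $U=(v,u)$ satisfies
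\begin{equation}\label{eq:line}
A(S)U=J\phi-(J\psi)(\cdot-T)\qquad\text{on }\R .
\end{equation}
\end{proposition}

\begin{proof}
Given a solution, let $v=R(\cdot,1)$ on $(0,T)$. Splitting the interval $(-\tau_j,T)$ first at $0$ and then at $T-\tau_j$, we get
\[
y_j\one_{(-\tau_j,T)}=(J\phi+Mv+Bu)_j=S_jv_j+(J\psi)_j(\cdot-T),
\]
which gives \eqref{eq:line}. Conversely, if \eqref{eq:line} holds, this formula defines a solution with the required initial and final states.
\end{proof}

\subsection{Controllability notion and resonances}

\begin{definition}
Let $q\in[1,+\infty]$. The pair $(M,B)$ is \emph{almost surely $L^q$-exactly controllable} if, for all $\phi,\psi\in L^q((0,1),\R^n)$, the following holds for almost every $\omega\in\Omega$: some $u\in L^q((0,T_*),\R^m)$ steers \eqref{eq:hyp} from $\phi$ to $\psi$ in time $T_*$.
\end{definition}

For $q<\infty$, the set reachable from the origin is the same for all $T\ge T_*$ \cite[Theorem~4.1]{CFMS}. Our negative results exhibit targets outside this set, so they remain true if longer times are allowed.

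\begin{definition}
The \emph{resonance variety} of $(M,B)$ is
\[
W=\{z\in(\C^*)^n\mid \rank A(z)<n\}.
\]
An irreducible component $Y$ of $W$ is \emph{visible} if its amoeba $\Log Y\subset\R^n$ has dimension at least $n-1$. We set
\[
\mu=\min\{\codim_\C Y\mid Y\text{ visible}\}-1,
\]
with $\mu=+\infty$ if no component is visible.
\end{definition}

Since $\det H\not\equiv0$, we have $\mu\ge0$. The amoeba is closed, because $\Log$ is proper. It becomes semialgebraic in the coordinates $|z_j|$, so its dimension is well defined.

\begin{lemma}\label{lem:geom}
\begin{enumerate}[(i)]
\item For almost every $\omega$, the line $\zeta+\R\tau$ misses the amoebas of all invisible components.
\item Assume that $\mu<\infty$. There exist a complex submanifold $X$ of an open subset of $\C^n$, of dimension $n-\mu-1$, and a holomorphic map $g\colon X\to\C^n$, with one component equal to $1$, such that $g(w)^TA(e^w)=0$ on $X$. Moreover, for every $\omega$ in a nonempty open set $O\subset\Omega$, some $w\in X$ satisfies
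\begin{equation}\label{eq:transv}
\Re w\in\zeta+\R\tau,\qquad \Re(T_wX)+\R\tau=\R^n,\qquad \tau\notin T_wX .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
If $Y$ is invisible, then $\Log Y+\R\tau$ is a null set for each $\tau$. This proves (i).

Let $Y$ be visible and of codimension $\mu+1$. The smooth points of $Y$ at which $\rank A$ takes its largest value on $Y$ form a dense Zariski open subset. Its image under $\Log$ is dense in $\Log Y$, and hence has the same dimension. So $\Log|_Y$ has rank at least $n-1$ at one such point $e^{w^0}$. Let $X$ be a small piece of $Y$ around it, in logarithmic coordinates. The left kernel of $A$ is a holomorphic bundle over $X$, which provides $g$. The last two conditions in \eqref{eq:transv} hold at $w^0$ for every $\tau^0$ outside two proper subspaces of $\R^n$. For such a $\tau^0\in(0,+\infty)^n$, the map $(s,w)\mapsto\Re w-s\tau^0$ is a submersion at $(0,w^0)$. We can therefore take for $O$ a neighborhood of $(\tau^0,\Re w^0)$.
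\end{proof}

\begin{remark}\label{rem:fail}
If $\mu<\infty$, then \eqref{eq:hyp} is exactly controllable in no $L^q$ for almost every $\omega\in O$. Indeed, let the $\tau_j$ be rationally independent and take $w$ as in \eqref{eq:transv}. Kronecker's theorem gives points $p_k$ on a vertical line with $z(p_k)\to e^w$. Exact controllability, \eqref{eq:line} and the open mapping theorem would give
\[
|g(w)^T\widehat{J\phi}(p_k)|\lesssim|g(w)^TA(z(p_k))|\,\|\phi\|_q
\]
for all real, and hence all complex, $\phi$. This is false for large $k$ if $(J\phi)_j(t)=\overline{g_j(w)}e^{p_kt}$ on $(-\tau_j,0)$.
\end{remark}

\section{Controllability criteria}\label{sec:criteria}

\subsection{Statement of the criteria}

\begin{theorem}\label{th:L2}
For every pair $(M,B)$, the following are equivalent:
\begin{enumerate}
\item $(M,B)$ is almost surely $L^2$-exactly controllable;
\item $(M,B)$ is almost surely $L^q$-exactly controllable for some $q\in[1,+\infty]$;
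\item $\rank[M,B]=n$ and $\mu\ge2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:Lq}
Assume that $\rank[M,B]=n$ and $\mu\ge2$, and let $q\in[1,+\infty]$.
\begin{enumerate}[(a)]
\item If \eqref{eq:range} holds, then $(M,B)$ is almost surely $L^q$-exactly controllable.
\item If $\mu<\infty$ and $q\le\frac{2\mu}{2\mu-1}$, then it is not.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:generic}
Outside a proper algebraic set of pairs $(M,B)$, one has $\rank[M,B]=n$ and $\mu\ge m$, with $\mu=m$ if $n>2m$. For these pairs, almost sure $L^q$-exact controllability
\begin{enumerate}
\item holds for no $q$ if $m=1$ and $n\ge3$;
\item holds for $q=2$ if $m\ge2$;
\item holds for $q\in[1,2]$ exactly when $q>\frac{n-1}{n-2}$, if $m\ge2$ and $n=2m+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For each $(z,[g])\in(\C^*)^n\times\mathbb P^{n-1}(\C)$, the equation $g^TA(z)=0$ imposes $n+m$ independent affine conditions on a complex pair $(M,B)$. Hence $\dim W\le(2n-1)-(n+m)$ outside a proper algebraic set of pairs, which gives $\mu\ge m$.

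Let $n>2m$. The variety $W$ contains the points $z=((M^Tg)_j/g_j)_j$ with $g\in\ker B^T$, whenever they are defined and lie in $(\C^*)^n$. Parametrize $\ker B^T$ by the last $n-m$ coordinates of $g$. The Jacobian matrix of $g\mapsto\Log z$ is then rational in $M$, $B$ and the real and imaginary parts of these coordinates. It has rank $n-1$ in one example, by Lemma~\ref{lem:cycle} below. So it has rank at least $n-1$ generically, and $W$ has a visible component of codimension $m+1$. The three items now follow from the two theorems.
\end{proof}

\subsection{An integral form of the Hautus test}

The Hautus test for exact controllability asks for a lower bound on $\sigma$. The next proposition takes its place. We use a classical fact \cite{EN}: if $a\ge b$, every component of the set where an $a\times b$ complex polynomial matrix has rank less than $b$ has codimension at most $a-b+1$.

\begin{proposition}\label{prop:int}
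Let $\mathcal K\subset(\C^*)^n$ be a compact set that meets no invisible component of $W$, and let $0\le\alpha<\mu$. Then $\Theta:=\sigma^{-2\alpha}\Delta^{-1}$ is integrable on $\mathcal K$.
\end{proposition}

\begin{proof}
We may assume $\mu<\infty$, since otherwise $\mathcal K\cap W=\emptyset$. The singular value decomposition and polar coordinates give
\[
\Theta(z)\lesssim\int_{\C^n}|g|^{2\alpha}e^{-|g^TA(z)|^2}dg\lesssim\int_{1\le|g|\le2}|g^TA(z)|^{-2(n+\alpha)}dg .
\]
Fix $z^0\in\mathcal K$ and $g^0\ne0$ with $(g^0)^TA(z^0)=0$. It suffices to prove that, in a small neighborhood of $(z^0,g^0)$,
\begin{equation}\label{eq:vol}
\operatorname{vol}\{(z,g)\mid |g^TA(z)|\le\eps\}\lesssim\eps^{2(n+\mu)}|\log\eps|^n\qquad\text{as }\eps\to0 .
\end{equation}

Set $\pi_jg=(g_j,(M^Tg)_j)$, $V_0=\ker B^T\subset\C^n$ and $d_0=\dim V_0$. In a bounded disc, the set of $z_j$ with $|z_jg_j-(M^Tg)_j|\le\eps$ has area $\lesssim\eps^2(\eps+|\pi_jg|)^{-2}$. The condition $|B^Tg|\le\eps$ keeps $g$ within $O(\eps)$ of $V_0$. So the volume in \eqref{eq:vol} is at most a constant times
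\begin{equation}\label{eq:vol2}
\eps^{2n}\,\eps^{2(n-d_0)}\int\prod_{j=1}^n(\eps+|\pi_jg|)^{-2}dg,
\end{equation}
where the integral is over a small neighborhood of $g^0$ in $V_0$. Split it according to the order of the $|\pi_jg|$. After relabeling, consider the part where $|\pi_1g|\le\dots\le|\pi_ng|$. If this part is nonempty, the indices $j$ with $\pi_jg^0=0$ are $1,\dots,k_0$ for some $k_0\ge0$, and the other factors are bounded.

For $k\le k_0$, set $V_k=V_0\cap\ker\pi_1\cap\dots\cap\ker\pi_k$, $d_k=\dim V_k$ and $\mu_k=n-k-d_k$. We claim that $\mu_k\ge\mu$. The linear map
\[
V_k\to\C^{n-k},\qquad g\mapsto\bigl(z_jg_j-(M^Tg)_j\bigr)_{j>k},
\]
is injective for $z\in(\C^*)^n\setminus W$, and it vanishes on $g^0\in V_k$ for $z=z^0$. By the fact recalled above, $W$ has a component through $z^0$ of codimension at most $\mu_k+1$. This component is visible, which proves the claim.

Finally, split the domain into $O(|\log\eps|^n)$ regions on which $\eps+|\pi_kg|\asymp\rho_k$ for $1\le k\le k_0$, where $\eps=\rho_0\le\rho_1\le\dots\le\rho_{k_0}\le\rho_{k_0+1}=1$. Such a region has volume $\lesssim\prod_{k=1}^{k_0}\rho_k^{2(d_{k-1}-d_k)}$. Since $d_{k-1}-d_k-1=\mu_k-\mu_{k-1}$, its contribution to \eqref{eq:vol2} is at most a constant times
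\[
\eps^{2n}\rho_0^{2\mu_0}\prod_{k=1}^{k_0}\rho_k^{2(\mu_k-\mu_{k-1})}
=\eps^{2n}\prod_{k=0}^{k_0}\Bigl(\frac{\rho_k}{\rho_{k+1}}\Bigr)^{2\mu_k}\le\eps^{2(n+\mu)}.\qedhere
\]
\end{proof}

\subsection{Construction of the controls}

For $z\in(\C^*)^n\setminus W$, set $A^+=A^*(AA^*)^{-1}$, and let $\Pi=I-A^+A$ be the orthogonal projection onto $\ker A$. Let $N(z)\colon\bigwedge^{n+1}\C^{n+m}\to\C^{n+m}$ be the contraction with the exterior product of the rows of $A(z)$. Its nonzero entries are, up to sign, maximal minors of $A(z)$. They are real polynomials of degree at most one in each $z_j$. Computing in an orthonormal basis adapted to $\ker A$, we find
\begin{equation}\label{eq:N}
AN=0,\qquad NN^*=\Delta\,\Pi .
\end{equation}

If $M$ is invertible and $F\in L^q(\R,\R^n)$ has compact support, the locally finite sums
\[
v_+=\sum_{k\ge0}\bigl(\diag(S)^{-1}M\bigr)^k\diag(S)^{-1}F,\qquad
v_-=-\sum_{k\ge0}\bigl(M^{-1}\diag(S)\bigr)^kM^{-1}F
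\]
both solve $H(S)v=F$. A control is obtained by passing from one to the other.

\begin{lemma}\label{lem:cut}
Let $M$ be invertible, $\phi\in L^q((0,1),\R^n)$ and $F=J\phi$. Suppose that some $h\in L^q_{\rm loc}(\R)$ satisfies
\begin{equation}\label{eq:h}
N(S)h=(v_+-v_-,0).
\end{equation}
Then $\phi$ can be steered to $0$, and $0$ to $\phi$, in time $T_*$ by controls in $L^q$.
\end{lemma}

\begin{proof}
We may take $h$ real. Each $F_j$ is supported in $[-\tau_j,T_*]$, so $v_+$ vanishes on $(-\infty,0)$ and $v_-$ vanishes on $(T_*,+\infty)$. Set
\[
U=(v_+,0)-N(S)(h\one_{(T_*,+\infty)})=(v_-,0)+N(S)(h\one_{(-\infty,T_*)}).
\]
The monomials of $N(S)$ move supports to the left by amounts between $0$ and $T_*$. So the two expressions show that $U$ is supported in $[0,T_*]$. By \eqref{eq:N}, $A(S)U=F$, and Proposition~\ref{prop:line} applies. The same argument works for $F=-(J\phi)(\cdot-T_*)$, with $h$ replaced by $-h(\cdot-T_*)$.
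\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:Lq}(a)]
Fix $\alpha\in(1,\mu)$ and $\eps>0$ with
\begin{equation}\label{eq:alpha}
\alpha-1>(1+\eps)(n-1)\bigl|\tfrac1q-\tfrac12\bigr| .
\end{equation}

\emph{Step 1: reductions.} Since $\rank[M,B]=n$, some real matrix $L$ makes $M+BL$ invertible. The substitution $u=Lv+u'$ changes neither $W$ nor the solvability of \eqref{eq:line}. So we assume that $M$ is invertible.

By linearity, it suffices to obtain the conclusion of Lemma~\ref{lem:cut}, for almost every $\omega$, when $\phi$ has a single nonzero component, say the first. The function $e^{\zeta_1t}R(\tau_1t,x)$ solves \eqref{eq:hyp} with parameter $(\tau/\tau_1,\zeta-\zeta_1\tau/\tau_1)$. This change preserves that conclusion and the line $\zeta+\R\tau$. We may thus assume $\tau_1=1$ and $\zeta_1=0$, and use Lebesgue measure in the other $2n-2$ parameters. Now $J\phi=fe_1$, where $f\in L^q(-1,0)$ does not depend on $\omega$.

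By Lemma~\ref{lem:geom}(i), it is enough to work in a small closed cube $O$ around a parameter whose line misses the invisible amoebas. We regard functions of $z$ as functions of $(s,\theta)\in\R\times\T^n$ through $z=e^{s\tau+\zeta+i\theta}$. Choose $s_0>1$ such that, for all $\omega\in O$,
\[
|\diag(z)^{-1}M|\le\tfrac12\ \text{ if }s\ge s_0-1,\qquad |M^{-1}\diag(z)|\le\tfrac12\ \text{ if }s\le1-s_0 .
\]
After shrinking $O$, Proposition~\ref{prop:int} applies to $\mathcal K=\Log^{-1}\{\zeta+s\tau\mid\omega\in O,\ |s|\le s_0\}$.

The value of a function of $(s,\theta)$ at $p=s+i\xi$ will mean its value at $(s,\xi\tau)$. For $k\in\Z$, let $Q_k=[-s_0,s_0]+i[k,k+1]$, and set
\[
Y(\omega)=\int_{-s_0}^{s_0}\int_{\T^n}\Theta\,d\theta\,ds,\qquad Y_k(\omega)=\int_{Q_k}\Theta(z(p))\,ds\,d\xi .
\]
For fixed $\tau$, the map $(s,\zeta_2,\dots,\zeta_n)\mapsto s\tau+\zeta$ preserves Lebesgue measure. Hence $Y\in L^1(O)$. For fixed $p$ with $|\xi|\ge1$, the map $\omega\mapsto(s\tau_j+\zeta_j,\ \xi\tau_j\bmod2\pi)_{j\ge2}$ sends Lebesgue measure on $O$ to a measure with density bounded independently of $p$. Since $z_1=e^p$, we obtain
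\[
\int_OY_k\,d\omega\lesssim\int_{\mathcal K}\Theta\qquad\text{uniformly for }k\ne0,-1 .
\]

Next, for almost every $\omega\in O$,
\begin{equation}\label{eq:avoid}
z(p)\notin W\qquad\text{whenever }|\Re p|\le s_0 .
\end{equation}
Indeed, the components that meet $\mathcal K$ have complex dimension at most $n-3$. Where $\xi\ne0$, the map $(p,\omega)\mapsto z(p)$ is a local diffeomorphism, so the offending $\omega$ form a set of dimension at most $2n-6$. For $\xi=0$ and fixed $\tau$, the offending $(s,\zeta)$ correspond to real points of these components, which form a set of dimension at most $n-3$. Both cases give null sets.

Thus $Y_0$ and $Y_{-1}$ are finite almost everywhere. By a countable exhaustion, we may work on a measurable set $O'\subset O$ on which \eqref{eq:avoid} holds and
\begin{equation}\label{eq:Y}
\sup_{O'}Y<\infty,\qquad\sup_{k\in\Z}\int_{O'}Y_k\,d\omega<\infty .
\end{equation}

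\emph{Step 2: the kernel.} The operator $\dbar=\frac12(\partial_s+i\tau\cdot\nabla_\theta)$ is the Cauchy--Riemann operator along each curve $s+i\xi\mapsto(s,\theta+\xi\tau)$. Let $\partial$ be its conjugate. Take $\chi\in C_c^\infty(-s_0,s_0)$ equal to $1$ on $[1-s_0,s_0-1]$, and define, outside $W$,
\[
G=\chi(s)A^++(1-\chi(s))\begin{pmatrix}H^{-1}\\0\end{pmatrix},\qquad E=\Delta^{-1}N^*\,\dbar G .
\]
Since $AG=I$ and $\dbar A=0$, we have $A\,\dbar G=0$. So \eqref{eq:N} gives
\begin{equation}\label{eq:NE}
NE=\dbar G,\qquad|E|\le\Delta^{-1/2}|\dbar G| .
\end{equation}
Differentiation yields $\dbar A^+=\Pi(\partial A)^*(AA^*)^{-1}$ and $\partial\log\Delta=\tr((\partial A)A^+)$. Let $\kappa$ be the Hilbert--Schmidt norm of $\Pi(\partial A)^*(AA^*)^{-1/2}$. Then, as in \cite{TW},
\[
|\dbar A^+|\le\kappa/\sigma,\qquad\kappa^2=\dbar\partial\log\Delta .
\]
Along each of the above curves, $\log\Delta$ is subharmonic. It is bounded above on bounded sets and bounded below at $s+i\xi=s_0$, uniformly in $\theta$ and $\omega$. By Jensen's formula,
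\begin{equation}\label{eq:kappa}
\int_{Q_0}\kappa(s,\theta+\xi\tau)^2\,ds\,d\xi\lesssim1 .
\end{equation}

Set $\varrho=(\tr(AA^*)^{-1})^{-1/2}$, so that $\varrho\asymp\sigma$. Take $\beta\in C_c^\infty(\frac12,2)$ with $\sum_{\delta\in2^\Z}\beta(\cdot/\delta)=1$ on $(0,+\infty)$, and let $E_\delta=\beta(\varrho/\delta)E$. These functions extend smoothly by zero across $W$, and only the values $\delta\lesssim1$ occur. The term of $\dbar G$ containing $\chi'$ is bounded. So \eqref{eq:NE} gives $|E_\delta|\lesssim(1+\kappa)\delta^{\alpha-1}\Theta^{1/2}$. By \eqref{eq:kappa} and the Cauchy--Schwarz inequality, for every $\theta$,
\begin{equation}\label{eq:key}
\Bigl(\int_{Q_0}|E_\delta(s,\theta+\xi\tau)|\,ds\,d\xi\Bigr)^2\lesssim\delta^{2\alpha-2}\int_{Q_0}\Theta(s,\theta+\xi\tau)\,ds\,d\xi .
\end{equation}

We also need a rough bound on derivatives. The entries of $A$ and $A^*$ extend holomorphically in $\theta$. Within a complex distance $c\sigma$ of a given point, with $c>0$ small, both matrices move by at most $\sigma/4$. Their product then has the form $(AA^*)^{1/2}(I+X)(AA^*)^{1/2}$, with $A$ evaluated at the given point and $|X|\le9/16$. Cauchy's estimates give $|\partial_\theta^\nu(AA^*)^{-1}|\le C_\nu\sigma^{-2-|\nu|}$. Now $E$ is a polynomial of degree at most $n+2$ in the entries of $(AA^*)^{-1}$, with smooth coefficients. Hence
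\begin{equation}\label{eq:smooth}
|\partial_\theta^\nu E_\delta|\le C_\nu\,\delta^{-2n-4-|\nu|}.
\end{equation}

\emph{Step 3: bounds in $L^q$.} Expand $E_\delta(s,\theta)e_1=\sum_{\ell\in\Z^n}E_{\delta,\ell}(s)e^{i\ell\cdot\theta}$, and define
\[
\mathcal T_\delta f(\omega,t)=\sum_{\ell\in\Z^n}c_{\delta,\ell}\,f(t+\ell\cdot\tau),\qquad c_{\delta,\ell}=2\int_{-s_0}^{s_0}e^{-s\ell\cdot\tau}E_{\delta,\ell}(s)\,ds .
\]
For $f\in C_c^\infty(-1,0)$, Laplace inversion gives
\begin{equation}\label{eq:T}
\mathcal T_\delta f(\omega,t)=\frac1\pi\int_{|s|\le s_0}e^{pt}\widehat f(p)E_\delta(p)e_1\,ds\,d\xi .
\end{equation}
Fix $a>0$. We estimate $\mathcal T_\delta$ as an operator from $L^q(-1,0)$ to $L^q(O'\times(-a,a))$.

Take first $q=2$. If $\varphi$ is supported in a fixed bounded interval, the mean value inequality and Plancherel's theorem give $\sum_k\max_{p\in Q_k}|\widehat\varphi(\pm p)|^2\lesssim\|\varphi\|_2^2$. Pair \eqref{eq:T} with $\varphi\in L^2(-a,a)$, and use \eqref{eq:key} with $\theta=k\tau$ on each $Q_k$. This yields
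\[
\|\mathcal T_\delta f(\omega,\cdot)\|^2_{L^2(-a,a)}\lesssim\delta^{2\alpha-2}\sum_kY_k(\omega)\max_{Q_k}|\widehat f|^2 .
\]
By \eqref{eq:Y} and density, $\|\mathcal T_\delta\|_{2\to2}\lesssim\delta^{\alpha-1}$.

For $q=1$ and $q=\infty$ we estimate the coefficients. Only those in the slab $|\ell\cdot\tau|\le a+1$ matter. Set $b=1/(a+1)$. For an integer $k\ge0$, the function
\[
\theta\mapsto\int_{-s_0}^{s_0}\int_0^bs^kE_\delta(s,\theta+\xi\tau)e_1\,d\xi\,ds
\]
has $L^2(\T^n)$ norm $\lesssim s_0^k\delta^{\alpha-1}$, by \eqref{eq:key} and \eqref{eq:Y}. Its Fourier coefficients are the products of $\int s^kE_{\delta,\ell}(s)\,ds$ and $\int_0^be^{i\xi\ell\cdot\tau}d\xi$. In the slab, the second factor has modulus at least $b/2$. Expanding $e^{-s\ell\cdot\tau}$ in a power series and using Parseval's identity, we get
\[
\sum_{|\ell\cdot\tau|\le a+1}|c_{\delta,\ell}|^2\lesssim\delta^{2\alpha-2}\qquad\text{uniformly on }O'.
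\]
The slab contains $O(\delta^{-(1+\eps)(n-1)})$ lattice points with $|\ell|\le\delta^{-1-\eps}$. By \eqref{eq:smooth}, the sum of $|c_{\delta,\ell}|$ over its other points is $O(\delta^k)$ for every $k$. So the norms of $\mathcal T_\delta$ for $q=1$ and $q=\infty$ are $\lesssim\delta^{\alpha-1-(1+\eps)(n-1)/2}$. The Riesz--Thorin theorem gives
\[
\|\mathcal T_\delta\|_{q\to q}\lesssim\delta^{\alpha-1-(1+\eps)(n-1)|1/q-1/2|}.
\]
By \eqref{eq:alpha}, these norms are summable over $\delta$. Since $a$ is arbitrary, $h=\sum_\delta\mathcal T_\delta f(\omega,\cdot)$ converges in $L^q_{\rm loc}(\R)$ for almost every $\omega\in O'$.

\emph{Step 4: proof of \eqref{eq:h}.} Let first $f\in C_c^\infty(-1,0)$. By \eqref{eq:Y}, $Y_k(\omega)=O(1+k^2)$ for almost every $\omega\in O'$. By \eqref{eq:key} and the bound $|G|\lesssim1/\sigma$, we have $\int_{Q_k}(|E|+|G|)\lesssim Y_k^{1/2}$. Moreover, $\widehat f$ decreases rapidly in the strip, and $G$ is smooth there by \eqref{eq:avoid}. We may therefore sum \eqref{eq:T} over $\delta$ and apply Stokes' formula. With \eqref{eq:NE}, this gives
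\[
N(S)h(t)=\frac1\pi\int_{|s|\le s_0}e^{pt}\widehat f\,\dbar G\,e_1\,ds\,d\xi
=\frac1{2\pi i}\Bigl(\int_{s_0+i\R}-\int_{-s_0+i\R}\Bigr)e^{pt}\widehat f\,Ge_1\,dp .
\]
On these two lines $Ge_1=(H^{-1}e_1,0)$. The Neumann series of $H^{-1}$ show that the right-hand side equals $(v_+-v_-,0)(t)$.

A general $f$ is a limit of such functions in $L^{q_0}$, where $q_0=\min(q,2)$. Step~3 applies to $q_0$, and $v_\pm\in L^{q_0}_{\rm loc}$ depend continuously on $f$. So \eqref{eq:h} holds for almost every $\omega\in O'$, and Lemma~\ref{lem:cut} completes the proof.
\end{proof}

\subsection{Construction of unreachable targets}

We call $\Psi\colon\Z^n\to\C^n$ a \emph{dual solution} if, for all $\ell$ and $j$,
\[
e^{\zeta_j}\Psi_j(\ell-e_j)=(M^T\Psi(\ell))_j,\qquad B^T\Psi(\ell)=0 .
\]
If $z\in W$ and $g^TA(z)=0$, then $\ell\mapsto(e^{-\zeta}z)^{-\ell}g$ is a dual solution. So is any superposition of such sequences. Set
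\[
\mathcal S_\lambda=\{\ell\in\Z^n\mid|\ell\cdot\tau|\le T_*,\ |\ell|\le\lambda\},\qquad
\eps_{r,\lambda}(\Psi)=\frac1{\log\lambda}\Bigl(\sum_{\ell\in\mathcal S_\lambda}\frac{|\Psi(\ell)|^r}{(1+|\ell|)^r}\Bigr)^{1/r}.
\]

\begin{proposition}\label{prop:neg}
Let $2\le r<\infty$ and $1\le q\le\frac r{r-1}$. Fix an index $j$ and a nonempty open set $O\subset\Omega$. Suppose that, for almost every $\omega\in O$, there is a dual solution with
\[
\Psi_j(0)\ne0,\qquad\liminf_{\lambda\to\infty}\eps_{r,\lambda}(\Psi)=0 .
\]
Then there is $\psi\in L^q((0,1),\R^n)$ that, for a set of $\omega$ of positive measure, cannot be reached from $0$ in time $T_*$ by a control in $L^q$. If $q=2$, then $\psi$ can be chosen bounded.
\end{proposition}

\begin{proof}
Define
\[
c_\omega(\psi)=\inf\{\|U\|_q\mid U\in L^q((-T_*,0),\R^{n+m}),\ A(S)U=J\psi\}\in[0,+\infty].
\]
By Proposition~\ref{prop:line}, this seminorm is finite exactly on the reachable targets. The sets $\{(\omega,\psi)\mid c_\omega(\psi)<c\}$ are projections of Borel subsets of a Polish space. They are therefore universally measurable \cite[Theorem~21.10]{Kec}.

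We first show that narrow pulses are expensive. Fix an $\omega$ satisfying the hypothesis, with rationally independent $\tau_k$. Let $\chi(\ell)=\max\{0,1-\log(1+|\ell|)/\log\lambda\}$. If $U=(v,u)$ is admissible in the definition of $c_\omega(\psi)$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_\ell\chi(\ell)\Psi(\ell)^TJ\psi(t+\ell\cdot\tau)
=\sum_{\ell}\sum_{k=1}^n\bigl(\chi(\ell-e_k)-\chi(\ell)\bigr)(M^T\Psi(\ell))_k\,v_k(t+\ell\cdot\tau).
\end{equation}
Take $\psi=\one_Ie_j$, where the interval $I\subset(0,1)$ is so short that the intervals $-\tau_jI+\ell\cdot\tau$, $|\ell|\le\lambda$, are disjoint. For $t\in-\tau_jI$, the left-hand side of \eqref{eq:parts} is $\Psi_j(0)e^{-\zeta_jt/\tau_j}$. On the right, only $\ell\in\mathcal S_\lambda$ contribute, and the differences of $\chi$ are $\lesssim((1+|\ell|)\log\lambda)^{-1}$. The conjugate exponent of $q$ is at least $r$. So H\"older's inequality and an integration over $t\in-\tau_jI$ give $|I|^{1/q}\lesssim\eps_{r,\lambda}(\Psi)\|U\|_q$, with a constant independent of $I$ and $\lambda$. Hence, for almost every $\omega\in O$,
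\[
|I|^{-1/q}c_\omega(\one_Ie_j)\to+\infty\qquad\text{as }|I|\to0,
\]
uniformly in the position of $I$.

We now add such pulses with random signs. We may assume that $O$ is bounded. By the Borel--Cantelli lemma, there are integers $n_k$ with the following property. Let $I_{k,1},\dots,I_{k,n_k}$ be the partition of $(0,1)$ into equal intervals. Then, for almost every $\omega\in O$ and all large $k$,
\[
c_\omega(\one_{I_{k,l}}e_j)\ge4^kn_k^{-1/q},\qquad1\le l\le n_k .
\]
With independent uniform signs $\epsilon_{k,l}$, set
\[
\psi_k=2^{-k}n_k^{1/q}\epsilon_{k,1}\one_{I_{k,1}}e_j\ \text{ if }q<2,\qquad
\psi_k=2^{-k}\sum_l\epsilon_{k,l}\one_{I_{k,l}}e_j\ \text{ if }q=2 .
\]
The sum $\psi=\sum_{k\ge1}\psi_k$ belongs to $L^q$, and to $L^\infty$ if $q=2$.

For large $k$, we have $c_\omega(\psi_k)\ge2^{k-1}$ with probability at least $3/16$. This is clear if $q<2$. If $q=2$ and one of the pulses has infinite cost, it follows by reversing the sign of that pulse. In the remaining case $c_\omega$ is a Hilbert seminorm on the span of the pulses, so
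\[
\mathbb E\,c_\omega(\psi_k)^2\ge4^k,\qquad\mathbb E\,c_\omega(\psi_k)^4\le3\bigl(\mathbb E\,c_\omega(\psi_k)^2\bigr)^2,
\]
and the Paley--Zygmund inequality applies.

Now $\psi-2\psi_k$ has the same law as $\psi$, and $2c_\omega(\psi_k)\le c_\omega(\psi)+c_\omega(\psi-2\psi_k)$. Letting $k\to\infty$, we find that $c_\omega(\psi)=+\infty$ with probability at least $3/32$, for almost every $\omega\in O$. Fubini's theorem provides a suitable choice of signs.
\end{proof}

\begin{lemma}\label{lem:dual}
If $\mu<\infty$, the hypothesis of Proposition~\ref{prop:neg} holds with $r=\max(2,2\mu)$, for some $j$ and $O$.
\end{lemma}

\begin{proof}
Take $X$, $g$ and $O$ from Lemma~\ref{lem:geom}(ii), with $g_j=1$, and fix $\omega\in O$. Near the point given by \eqref{eq:transv}, the set $Z=\{w\in X\mid\Re w\in\zeta+\R\tau\}$ is a real manifold of dimension
\[
d=2(n-\mu-1)-(n-1)=n-1-2\mu .
\]
Each $w\in Z$ can be written uniquely as $w=\zeta+p\tau+i(\vartheta,0)$, with $p\in\C$ and $\vartheta\in\R^{n-1}$. The map $w\mapsto\vartheta$ is an immersion, because $T_wX\cap\C\tau=\{0\}$. So $d$ of the $\vartheta_k$ are local coordinates on $Z$. Let $\nu$ be a smooth probability measure with small support in this chart. Writing $\ell'=(\ell_1,\dots,\ell_{n-1})$, set
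\[
\Psi(\ell)=\int e^{-\ell\cdot(w-\zeta)}g\,d\nu=\sum_{k\ge0}\frac{(-\ell\cdot\tau)^k}{k!}\int p^ke^{-i\ell'\cdot\vartheta}g\,d\nu .
\]
This is a dual solution with $\Psi_j(0)=1$. It is bounded on the slab $|\ell\cdot\tau|\le T_*$, where $\ell'$ determines $\ell$ up to boundedly many choices. Apply Bessel's inequality to each integral, in the $d$ entries of $\ell'$ that correspond to the coordinates. This gives $\sum_{\mathcal S_\lambda}|\Psi|^2\lesssim\lambda^{n-1-d}=\lambda^{2\mu}$. Hence $\sum_{\mathcal S_\lambda}|\Psi|^r\lesssim\lambda^r$, and a dyadic summation yields $\eps_{r,\lambda}(\Psi)^r\lesssim(\log\lambda)^{1-r}$.
\end{proof}

\begin{proof}[Proofs of Theorem~\ref{th:Lq}(b) and Theorem~\ref{th:L2}]
Theorem~\ref{th:Lq}(b) follows from Proposition~\ref{prop:neg} and Lemma~\ref{lem:dual}.

In Theorem~\ref{th:L2}, item~3 implies item~1 by Theorem~\ref{th:Lq}(a), and item~1 implies item~2. Suppose that item~3 fails. If $g^T[M,B]=0$ for a real vector with $g_j\ne0$, then $g^Ty(t)=0$ for $t>0$, and the constant target $e_j$ is never reachable. If $\mu\le1$, then Proposition~\ref{prop:neg} applies with $r=2$ and excludes every $q\le2$. The bounded target that it provides for $q=2$ excludes every $q>2$ as well.
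\end{proof}

\section{Application to flows in networks}\label{sec:networks}

\subsection{Statement of the result}

For the flows with vertex controls considered in \cite[Section~6]{CFMS}, approximate controllability forces the graph to be a disjoint union of directed cycles. We consider one cycle with $n$ edges. It corresponds to \eqref{eq:hyp} with $M=C_n$ and $B=\Gamma$. Here $C_ne_j=e_{j+1}$, with indices modulo $n$, and the $j$th row $\gamma_j^T$ of $\Gamma$ contains the weights of the controls at the $j$th vertex.

\begin{lemma}\label{lem:cycle}
Assume that $n>2m$ and that any $m$ of the $\gamma_j$ are independent. Then $W$ is irreducible of codimension $m+1$, $\Log|_W$ has rank $n-1$ at some point, and $\mu=m$.
\end{lemma}

\begin{proof}
The equation $g^TA(z)=0$ reads $z_jg_j=g_{j+1}$ and $\sum_jg_j\gamma_j=0$. Thus $g\mapsto(g_{j+1}/g_j)_j$ identifies $W$ with the quotient of $\ker\Gamma^T\cap(\C^*)^n$ by scalars.

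For generic $t\in\R^n$, any $2m$ of the vectors $(1+it_j)\gamma_j\in\C^m$ are independent over $\R$. Indeed, the corresponding determinant is nonzero when $m$ of the $t_j$ equal $0$ and the other $m$ equal $1$. Since $n>2m$, there is then a relation $\sum_j\rho_j(1+it_j)\gamma_j=0$ with all $\rho_j$ real and nonzero. At $g_j=\rho_j(1+it_j)$, the differential of $\sum_jg_j\gamma_j$ with respect to the arguments of the $g_j$ is onto. By the implicit function theorem, the moduli $|g_j|$ can be varied freely within $\ker\Gamma^T$. So $\Log|_W$ has rank $n-1$ there.
\end{proof}

\begin{theorem}\label{th:cycle}
Let $m\ge2$ and $n\ge4m-3$. For almost every $n\times m$ matrix $\Gamma$ and every $q\in[1,2]$, the pair $(C_n,\Gamma)$ is almost surely $L^q$-exactly controllable if and only if
\[
q>\frac{2(n-1)}{n+2m-3}.
\]
\end{theorem}

With two controls, the critical exponent is therefore $2(n-1)/(n+1)$ for every $n\ge5$.

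\subsection{Proof of the critical exponent}

Lemma~\ref{lem:dual} used only the dimension of the resonant manifold. To use its curvature, we bound a fourth moment, in the manner of the Carleson--Sj\"olin argument (see \cite{Hor73}). Below, $\partial_a$ denotes the derivative in $y$ along the vector $a$.

\begin{lemma}\label{lem:fourth}
Let $\Phi(y,w)$ be smooth and real near a point $(y^0,w^0)\in\R^D\times\R^{D'}$. Assume that, at this point, either $\nabla_y\Phi\ne0$ or the following holds:
\begin{quote}
$(\ast)$ if $a,b\in\ker\nabla_y^2\Phi$, $c\in\R^D$, and $L=\partial_a\partial_b+\partial_c$ satisfies $L\nabla_y\Phi=0$ and $L\nabla_w\Phi=0$, then $L=0$.
\end{quote}
Then, for every smooth $\chi$ supported close enough to $(y^0,w^0)$,
\[
\int\Bigl|\int e^{i\lambda\Phi(y,w)}\chi(y,w)\,dy\Bigr|^4dw\lesssim\lambda^{-2D}\log\lambda,\qquad\lambda\ge2 .
\]
\end{lemma}

\begin{proof}
If $\nabla_y\Phi\ne0$, integrate by parts in $y$. Otherwise take $y^0=0$. Introduce a small vector $v$ and a small matrix $X$ as additional parameters, and set
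\[
\tilde w=(w,v,X),\qquad\tilde\Phi(y,\tilde w)=\Phi(v+y+Xy,w).
\]
By a change of variables, the inner integral equals an integral with phase $\tilde\Phi$ and smooth amplitude, whatever $(v,X)$ is. So we may also average over $(v,X)$ against a bump function.

Let $\mathcal H=\nabla_y^2\Phi(0,w^0)$, and let $L=\partial_a\partial_b+\partial_c$ with $a,b,c$ arbitrary. At the base point,
\[
L\nabla_v\tilde\Phi=L\nabla_y\Phi,\qquad L\nabla_X\tilde\Phi=(\mathcal Ha)b^T+(\mathcal Hb)a^T .
\]
If $a,b\ne0$, the last matrix vanishes only when $\mathcal Ha=\mathcal Hb=0$. If one of $a,b$ is zero, we may take both to be zero. So $(\ast)$ shows that $L\nabla_{\tilde w}\tilde\Phi\ne0$ unless $L=0$. By homogeneity and compactness, $|L\nabla_{\tilde w}\tilde\Phi|\gtrsim|a||b|+|c|$ at the base point.

Expanding the fourth power produces the phase
\begin{align*}
&\tilde\Phi(y)-\tilde\Phi(y+a)-\tilde\Phi(y+b)+\tilde\Phi(y+a+b+c)\\
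&\qquad=\int_0^1\!\!\int_0^1\partial_a\partial_b\tilde\Phi(y+sa+tb)\,ds\,dt+\int_0^1\partial_c\tilde\Phi(y+a+b+tc)\,dt .
\end{align*}
If the supports are small, its gradient in $\tilde w$ has size $\gtrsim|a||b|+|c|$, and all its derivatives in $\tilde w$ are $O(|a||b|+|c|)$. Integrating by parts in $\tilde w$, we bound the fourth moment by a constant times
\[
\int_{|a|,|b|,|c|\le1}(1+\lambda|a||b|+\lambda|c|)^{-2D-2}\,da\,db\,dc\lesssim\lambda^{-2D}\log\lambda .\qedhere
\]
\end{proof}

The next lemma, proved in the Appendix, selects a resonance at which $(\ast)$ can be checked.

\begin{lemma}\label{lem:generic}
Let $m\ge2$ and $n\ge4m-3$. For almost every $\Gamma$ there is $g\in(\C^*)^n$, with $g_n=1$ and $\sum_jg_j\gamma_j=0$, such that the following hold.
\begin{enumerate}[label=(G\arabic*)]
\item Any $m$ of the $\gamma_j$ are independent, and any $2m$ of the $g_j\gamma_j$ are independent over $\R$.
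\item Let $Q=P_1P_2+P_3P_4$, where the $P_k$ are real bilinear forms on $\C\times\R^m$. If $Q(\cdot,\gamma_j)$ vanishes to second order at $g_j$ for every $j$, then $Q=0$.
\item If a real linear form $l$ on $\C$ vanishes at no $g_j$, then $\sum_j|g_j|^2\gamma_j/l(g_j)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:cycle}]
Note that $n>2m$. Sufficiency follows from Lemma~\ref{lem:cycle} and Theorem~\ref{th:Lq}(a). For necessity, set
\[
d=n-1-2m,\qquad r=\frac{2(n-1)}{d+2}.
\]
Then $2\le r\le4$, and $\frac r{r-1}$ is the exponent in the statement. We verify the hypothesis of Proposition~\ref{prop:neg} for this $r$.

\emph{Step 1: an oscillatory integral.} For $x,\vartheta\in\R^{n-1}$, with $x_n=\vartheta_n=0$, set
\[
g_j=e^{x_j+i\vartheta_j},\qquad v_j=g_j\gamma_j,\qquad V(x,\vartheta)=\sum_{j=1}^nv_j\in\C^m .
\]
Let $(x^0,\vartheta^0)$ correspond to the vector of Lemma~\ref{lem:generic}. By (G1), $V$ is a submersion in $\vartheta$ near this point. Take a smooth $\chi\ge0$ supported near $\vartheta^0$, with $\chi(\vartheta^0)>0$. For $x$ in a small ball $\mathcal B$ around $x^0$, the formula $\nu_x=\chi(\vartheta)\delta_0(V(x,\vartheta))\,d\vartheta$ defines a nonzero positive measure on the manifold $\{V(x,\cdot)=0\}$. Let $\mathcal F_x(\xi)=\int e^{i\xi\cdot\vartheta}d\nu_x$. We claim that
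\begin{equation}\label{eq:L4}
\int_{\mathcal B}\int_{1\le|\xi|\le2}|\mathcal F_x(\lambda\xi)|^4\,d\xi\,dx\lesssim\lambda^{-2d}\log\lambda .
\end{equation}

By Fourier inversion,
\[
\mathcal F_x(\lambda\xi)=\Bigl(\frac\lambda{2\pi}\Bigr)^{2m}\int_{\C^m}\int e^{i\lambda\Phi}\chi(\vartheta)\,d\vartheta\,d\eta,\qquad\Phi=\xi\cdot\vartheta+\Re(\eta^TV).
\]
For large $|\eta|$ we have $|\nabla_\vartheta\Phi|\gtrsim|\eta|$. So a smooth cutoff in $\eta$ can be inserted, with an error that decreases rapidly in $\lambda$. We apply Lemma~\ref{lem:fourth} with $y=(\vartheta,\eta)$, $w=(\xi,x)$ and $D=n-1+2m$. Note that $8m-2D=-2d$. By compactness and a partition of unity, \eqref{eq:L4} follows once $(\ast)$ is checked at each stationary point with $(x,\vartheta)=(x^0,\vartheta^0)$ and $\xi\ne0$.

\emph{Step 2: verification of $(\ast)$.} For $j<n$,
\[
\partial_{\vartheta_j}\Phi=\xi_j-\Im(\eta^Tv_j),\qquad\partial_{x_j}\Phi=\Re(\eta^Tv_j),\qquad\partial_{\xi_j}\Phi=\vartheta_j .
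\]
The derivatives in $\eta$ are, up to sign, the real and imaginary parts of $V$. At a stationary point with $\xi\ne0$ we thus have $\eta\ne0$.

Let $L$ satisfy the assumptions of $(\ast)$. Write $a=(a_1,\dots,a_{n-1},\eta_a)$, set $a_n=0$, and do likewise for $b$ and $c$. The equation $L\vartheta=0$ gives $c_j=0$ for all $j$. The other assumptions say that $\partial_aV$, $\partial_bV$ and $LV$ vanish, and that $\partial_a\Im(\eta^Tv_j)$, $\partial_b\Im(\eta^Tv_j)$ and $L(\eta^Tv_j)$ vanish for $j<n$. Since $\sum_j\eta^Tv_j=\eta^TV$ and $V=0$ at the point, the latter three also vanish for $j=n$. In particular,
\begin{equation}\label{eq:rel}
\sum_jv_j=\sum_ja_jv_j=\sum_jb_jv_j=0 .
\end{equation}
For $(z,\gamma)\in\C\times\R^m$, define the real bilinear forms
\[
P=\Re(z\,\eta^T\gamma),\quad P_a=\Im(z\,\eta_a^T\gamma),\quad P_b=\Im(z\,\eta_b^T\gamma),\quad P_c=\Re(z\,\eta_c^T\gamma).
\]
We have $L(\eta^Tv_j)=(\eta_c+ia_j\eta_b+ib_j\eta_a-a_jb_j\eta)^Tv_j$. So the conditions on $\eta^Tv_j$ become
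\begin{gather}
P_a+a_jP=P_b+b_jP=0\quad\text{at }(g_j,\gamma_j),\label{eq:first}\\
P_c=a_jP_b+b_jP_a+a_jb_jP\quad\text{on }\C\times\{\gamma_j\}.\notag
\end{gather}
On $\C\times\{\gamma_j\}$, the form $PP_c+P_aP_b$ therefore equals $(P_a+a_jP)(P_b+b_jP)$, which vanishes to second order at $g_j$. By (G2),
\begin{equation}\label{eq:Q0}
PP_c+P_aP_b=0,\qquad\text{where }P\ne0 .
\end{equation}

Suppose that $P_a=tP$ for some $t\in\R$. By (G1), $P(g_j,\gamma_j)=\Re(\eta^Tv_j)$ vanishes for fewer than $2m$ indices. By \eqref{eq:first}, $a_j+t=0$ for all the others. The relation $\sum_j(a_j+t)v_j=0$ and (G1) then give $a_j+t=0$ for all $j$. Since $a_n=0$, we get $t=0$ and $a=0$. Then \eqref{eq:Q0} gives $P_c=0$, and so $L=0$. The same holds if $P_b$ is a multiple of $P$.

Suppose now that neither $P_a$ nor $P_b$ is a multiple of $P$. By \eqref{eq:Q0}, $P$ is reducible, so $P=l(z)k(\gamma)$ with real linear forms $l$ and $k$. The factor $k$ divides $P_a$ or $P_b$. Say $P_b=l'(z)k(\gamma)$, where $l'$ is independent of $l$. By \eqref{eq:rel},
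\[
\sum_j\bigl(l'(g_j)+b_jl(g_j)\bigr)\gamma_j=0 .
\]
By \eqref{eq:first}, only the indices with $k(\gamma_j)=0$ contribute, and there are fewer than $m$ of them. So all the coefficients vanish. Hence $l(g_j)\ne0$ and $b_j=-l'(g_j)/l(g_j)$ for every $j$. Now \eqref{eq:rel} gives $\sum_j\mathfrak q(g_j)\gamma_j/l(g_j)=0$ for $\mathfrak q=l^2$, $ll'$ and $l'^2$. These three forms span all real quadratic forms on $\C$, so the same holds for $\mathfrak q=|\cdot|^2$. This contradicts (G3). Thus $(\ast)$ and \eqref{eq:L4} are proved.

\emph{Step 3: the dual solutions.} Recall that $r\le4$ and $n-1-rd/2=r$. H\"older's inequality, \eqref{eq:L4} and a dyadic summation give
\[
\int_{\mathcal B}\int_{|\xi|\le\lambda}|\mathcal F_x(\xi)|^r\,d\xi\,dx\lesssim\lambda^r(\log\lambda)^{r/4}.
\]
The measures $\nu_x$ have uniformly bounded mass and support. So $\mathcal F_x$ is bounded, and $\mathcal F_x=\mathcal F_x*\varphi$ for a fixed Schwartz function $\varphi$. Hence $|\mathcal F_x|^r\lesssim|\mathcal F_x|^r*|\varphi|$, and the same bound holds with a sum over $\xi\in\Z^{n-1}$ in place of the inner integral.

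Given $\omega$, set $s=-\sum_j\zeta_j/T_*$, and define $x=x(\omega)$ by $x_{j+1}-x_j=s\tau_j+\zeta_j$. For fixed $\tau$, this is a linear surjection in $\zeta$. Let $O$ be a small ball, relatively compact in $\Omega$, that is mapped into $\mathcal B$. The image of Lebesgue measure on $O$ has bounded density. For $\omega\in O$, set $z_j=g_{j+1}/g_j$ and
\[
\Psi(\ell)=\int(e^{-\zeta}z)^{-\ell}g\,d\nu_x .
\]
This is a dual solution with $\Psi_n(0)>0$. Explicitly,
\[
\Psi_j(\ell)=e^{x_j-s\ell\cdot\tau}\mathcal F_x\bigl(\xi(\ell)+e_j\bigr),\qquad\xi(\ell)=(\ell_k-\ell_{k-1})_{1\le k<n},
\]
where $\ell_0=\ell_n$ and $e_n$ is read as $0\in\Z^{n-1}$. The fibers of $\ell\mapsto\xi(\ell)$ in the slab $|\ell\cdot\tau|\le T_*$ have at most three points. Therefore
\[
\int_O\sum_{\ell\in\mathcal S_\lambda}|\Psi(\ell)|^r\,d\omega\lesssim\lambda^r(\log\lambda)^{r/4},
\qquad\text{and so}\qquad
\int_O\eps_{r,\lambda}(\Psi)^r\,d\omega\lesssim(\log\lambda)^{1-3r/4}.
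\]
The last bound tends to $0$. By Fatou's lemma, $\liminf_\lambda\eps_{r,\lambda}(\Psi)=0$ for almost every $\omega\in O$, and Proposition~\ref{prop:neg} applies.
\end{proof}

\appendix

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
The three conditions are unchanged when $g$ is multiplied by a nonzero complex number, so we ignore the normalization $g_n=1$. We look for $g_j=\rho_j(1+it_j)$ with $\rho_j,t_j$ real and $\rho_j\ne0$. Conditions (G1) and (G2) then depend only on $(t,\Gamma)$. Let $\mathcal U$ be the set of $(t,\Gamma)$ that satisfy (G1) and have distinct $t_j$. It is open and of full measure, by the proof of Lemma~\ref{lem:cycle}. We use repeatedly that the union of a $k$-dimensional semialgebraic family of sets of codimension greater than $k$ is a null set.

\emph{Condition (G2).} Regard $Q$ as the polynomial $Q(1+it,\gamma)$ in $(t,\gamma)\in\R\times\R^m$. It has degree at most $2$ in $t$ and is homogeneous of degree $2$ in $\gamma$. We must show that, for almost every element of $\mathcal U$, no $Q\ne0$ satisfies $Q=\partial_tQ=0$ at all the points $(t_j,\gamma_j)$.

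The forms $P_1,\dots,P_4$ depend on $8m$ parameters. The six-dimensional group $O(2,2)$ preserves $Q$, and it acts freely on the independent quadruples, which are dense since $2m\ge4$. So, up to scalars, the $Q$ form a family of dimension at most $8m-7$. If $Q$ and $\partial_tQ$ are coprime, each point is confined to a set of codimension at least $2$. As $2n>8m-7$, this case contributes a null set.

Otherwise, $Q$ and $\partial_tQ$ have a common irreducible factor. Either this factor does not depend on $t$, or its square divides $Q$. This leaves three cases.
\begin{enumerate}[(i)]
\item $Q=\pm f^2$, with $f$ affine in $t$ and linear in $\gamma$. There are $2m-1$ parameters up to scalars, and $n>2m-1$ conditions $f(t_j,\gamma_j)=0$.
\item $Q=f_1(t)f_2(\gamma)$. Then $f_2$ is a quadratic form of rank at most $4$ on $\R^m$. Up to scalars, such forms depend on $4m-7$ parameters if $m\ge3$, and on $2$ if $m=2$. At most one $t_j$ is a double root of $f_1$. So there are at least $n-1\ge4m-4$ conditions $f_2(\gamma_j)=0$.
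\item $Q=k(\gamma)Q_1$ with $k$ linear, and $Q$ is not as in (ii). Then $Q_1$ and $\partial_tQ_1$ are coprime, and $Q_1$ depends on $3m-1$ parameters up to scalars. At least $n-m+1$ of the points satisfy $k(\gamma_j)\ne0$, and hence $Q_1=\partial_tQ_1=0$. This gives at least $6m-4>3m-1$ conditions.
\end{enumerate}
Each case contributes a null set, so (G2) holds almost everywhere in $\mathcal U$.

\emph{Condition (G3).} Let $\mathcal M$ be the set of $(\rho,t,\Gamma)$ with $(t,\Gamma)\in\mathcal U$, all $\rho_j\ne0$, and $\sum_jg_j\gamma_j=0$. The last equation has full rank both in $\rho$ and in $\Gamma$. So $\mathcal M$ is a manifold, and its projections to $(t,\Gamma)$ and to $(\rho,t)$ are submersions. The first one is onto $\mathcal U$, as in Lemma~\ref{lem:cycle}.

Fix $(\rho,t)$. The corresponding fiber is an open subset of the space of matrices $\Gamma$ whose $m$ columns are orthogonal to $\Re g$ and $\Im g$. For $l$ as in (G3), the vector $(|g_j|^2/l(g_j))_j$ is not a combination of $\Re g$ and $\Im g$. Otherwise, for some real linear form $l'$, the nonzero quadratic form $|z|^2-l(z)l'(z)$ would vanish on $n\ge3$ distinct real lines of $\C$. So the failure of (G3) for a given $l$ has codimension $m\ge2$ in the fiber. Since $l$ depends on one parameter up to scalars, (G3) holds almost everywhere on the fiber, and hence on $\mathcal M$.

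By Fubini's theorem, almost every $(t,\Gamma)\in\mathcal U$ is the projection of a point of $\mathcal M$ satisfying (G3). Together with (G2), this proves the lemma.
\end{proof}

\end{document}
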